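# Contextuality of qubit readouts and the classical memory cost of inductive bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learning model can enforce a linear conservation law through its measurements alone. Bowles et al. connected this inductive bias to generalised contextuality and asked whether classical models can encode it with tractable resources. We settle the question, in terms of memory, for models that measure each of $n$ qubits with a fixed finite set of POVMs, called the readout. Consider classical models in which every latent state obeys the linear laws of the $n$-qubit readout, no-signalling included. If the single-qubit readout is noncontextual, $4n$ bits reproduce every such quantum model exactly. If it is contextual, by any margin, then some quantum model with $N=2^n$ input features requires $2^{\Omega(n)}$ bits at an error that is inverse polynomial in $N$. For unbiased coplanar binary measurements we also prove a dichotomy for unrestricted classical models, with the transition at joint measurability. For the noisy three-player zero-sum readout, the two transitions occur at visibilities $1/\sqrt3$ and $2/3$. Between them, hard-wiring the zero-sum law raises the classical memory from linear to exponential. No complexity-theoretic assumptions are used.

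## 1 Introduction

Prior knowledge about data is most useful when it can be built into a model cheaply. A conservation law is a simple example of such knowledge: the expected payoffs in a zero-sum game, for instance, add up to zero. Bowles, Wright, Farkas, Killoran and Schuld [1] observed that a quantum model enforces this law for every circuit if its observables satisfy $O_1+O_2+O_3=0$. They identified the law with an operational equivalence in the sense of generalised contextuality [2], and showed that noncontextual models obeying it have limited expressivity.

This does not yet separate quantum from classical learning, because a classical computer with enough memory can produce contextual statistics. The authors of [1] therefore close by asking whether classical models can usefully encode such laws, for larger label spaces, with tractable resources. Behind this lies a broader question. Does the contextuality of a model determine the cost of replacing it with a classical one?

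Earlier work shows that some forms of contextuality are expensive. Memory lower bounds are known for stabiliser and sequence models [3–6], and exponential ones for hypergraph stabiliser measurements [7] and certain exclusivity graphs [8]. These arguments rely on particular outcomes being impossible, or nearly so. Exponential separations are also known in one-way communication, for suitably designed measurements [9, 10]. None of these results says what happens for an arbitrary noisy measurement that is only just contextual.

We show that for qubit readouts, contextuality is exactly the dividing line. After setting up the framework (Section 2), we prove that classical models which hard-wire the bias need only linear memory if the readout is noncontextual, and can need exponential memory otherwise (Section 3). The lower bound applies at error $N^{-O(1)}$, where $N=2^n$ is the number of input features. For unbiased coplanar binary measurements we then remove all restrictions on the classical model, and show that the transition remains visible at constant error as a jump from linear to superlinear memory (Section 4). In Section 5 we apply both results to the zero-sum readout of [1], and show that the hard models can be learned in time polynomial in $N$. Section 6 treats projective readouts in any dimension, where an exponential bound holds at constant error.

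The closest general result that we know is due to Plávala, Gühne and Quintino [11]: every incompatible set of qubit measurements produces Bell nonlocality among sufficiently many parties (see also [12]). Our proof starts from the same kind of separating map, and our theorem implies theirs. The additional difficulty is that our classical latent states may themselves be nonlocal, even beyond quantum theory, so no Bell inequality can exclude them.

## 2 Readouts, biases and classical surrogates

### 2.1 Readouts and conservation laws

A *readout* is a finite family of POVMs $M=\{M_{y|k}\}$, with tasks $k\in[m]$ and labels $y$ in a finite set $\mathcal Y$. We write $\omega=(y,k)\in\Omega=\mathcal Y\times[m]$. Until Section 6, readouts act on a qubit.

An *$n$-qubit model* assigns a state $\rho_x$ to each input $x$ in a finite set. Given a task $\mathbf k\in[m]^n$, it samples a label $\mathbf y\in\mathcal Y^n$ from
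$$P_x(\mathbf y|\mathbf k)=\operatorname{tr}\big[\rho_x\,M_{y_1|k_1}\otimes\cdots\otimes M_{y_n|k_n}\big].$$
We call any conditional distribution of labels given tasks a *behaviour*.

A *conservation law* is an identity $\sum_\omega\ell(\omega)M_\omega=0$. The real tables obeying all such laws form the space
$$V_M=\{(\operatorname{tr}AM_\omega)_\omega : A=A^\dagger\}\subseteq\mathbb R^\Omega.$$
It is contained in the space $V_0$ of tables $p$ for which $\sum_yp(y,k)$ does not depend on $k$. A *bias* is any subspace $V$ with $V_M\subseteq V\subseteq V_0$. It records which laws we choose to enforce.

An $n$-site behaviour *obeys the bias* if it lies in $V^{\otimes n}$. This means that it is no-signalling, and that each site obeys the chosen laws conditioned on any tasks and labels at the other sites. For the *full bias* $V=V_M$, these are exactly the linear identities satisfied by the effects of $M^{\otimes n}$.

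### 2.2 Contextuality of a readout

> **Definition 2.1 (Noncontextual readout).** A readout is *noncontextual relative to $V$* if
> $$M_{y|k}=\sum_\lambda\xi_\lambda(y|k)\,G_\lambda\tag{1}$$
> for a finite POVM $\{G_\lambda\}$ and behaviours $\xi_\lambda\in V$. Otherwise it is *contextual relative to $V$*.

For $V=V_0$, condition (1) is joint measurability. For the full bias, it holds if and only if the single-qubit multi-task model, with all qubit states as inputs, is noncontextual in the sense of [1, Definition 3.2]. This is a form of simplex embeddability [13], and we verify the equivalence in Appendix A.

### 2.3 Classical surrogates

We borrow the term *surrogate* from [14], but do not restrict to Fourier models.

> **Definition 2.2 (Classical surrogate).** A *surrogate with $c$ bits* consists of a random seed $r$ independent of the input and task, an encoder $\lambda(x,r)$ taking at most $2^c$ values, and behaviours $W_{\lambda,r}(\mathbf y|\mathbf k)$ called *decoders*. Its prediction is $\widetilde P_x=\mathbb E_rW_{\lambda(x,r),r}$. It *encodes the bias $V$* if every decoder lies in $V^{\otimes n}$. Its *error* is
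> $$\delta=\tfrac12\,\mathbb E_x\|P_x-\widetilde P_x\|_1,\qquad \|T\|_1:=\mathbb E_{\mathbf k}\sum_{\mathbf y}|T(\mathbf y|\mathbf k)|,$$
> where $x$ and $\mathbf k$ are uniformly distributed.

We count only the bits that are retained about the input before the task is revealed. Parameters, randomness and computation are free.

Encoding the bias in this sense is the classical counterpart of the measurement-based approach of [1]. The laws hold whatever the encoder does, just as $O_1+O_2+O_3=0$ enforces a law whatever the circuit does.

## 3 Contextuality and limits of classical memory

### 3.1 Summary of main result

Our hard models have a simple form. Let $N=2^n$ and $\mathbb X=\{(\pm1\pm i)/\sqrt2\}$. An input $x\in\mathbb X^N$ has one feature $x_S$ for each $S\subseteq[n]$. Write $|S\rangle$ for the computational basis state with ones on $S$. A *phase model* with parameters $\tau,\zeta>0$ prepares the state proportional to
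$$|0\cdots0\rangle+\tau^n\sum_{S\ne\emptyset}\zeta^{|S|}x_S|S\rangle.\tag{2}$$

> **Theorem 3.1 (Contextuality decides the cost of the bias).** Let $M$ be a qubit readout and $V$ a bias for it.
>
> (i) If $M$ is noncontextual relative to $V$, then every $n$-qubit model has a surrogate that encodes $V$, has zero error and uses at most $n\log_2(4\dim V)$ bits. For the full bias this is at most $4n$.
>
> (ii) If $M$ is contextual relative to $V$, there are constants $\tau,\zeta,\gamma,\Gamma>0$ such that the following holds for all large $n$. Every surrogate of the phase model (2) that encodes $V$ and has error at most $2^{-\Gamma n}$ uses at least $2^{\gamma n}$ bits.

A surrogate can always store $x$. Exponentially many features are therefore necessary for a bound of this kind, and the cost in (ii) is $2^{\Theta(n)}$.

Part (i) is immediate. By Carathéodory's theorem for cones, the sum (1) needs at most $4\dim V$ terms. The encoder samples the outcome $(\lambda_1,\dots,\lambda_n)$ of $G^{\otimes n}$ on $\rho_x$, and the decoder is $\xi_{\lambda_1}\otimes\cdots\otimes\xi_{\lambda_n}$.

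For part (ii), we first turn contextuality into the violation of a quadratic inequality. We then extend that inequality to all $n$-site behaviours that obey the bias. This limits how much any one decoder can correlate with a random input, so many decoders are needed.

### 3.2 Linking contextuality to a quadratic inequality

Let $C_n$ be the cone of entrywise nonnegative tables in $V^{\otimes n}$. For a function $\varphi$ on $\Omega$, put
$$\varphi(p)=\sum_\omega\varphi(\omega)p(\omega),\qquad\hat\varphi=\sum_\omega\varphi(\omega)M_\omega.$$

> **Lemma 3.2 (Quadratic witness).** If $M$ is contextual relative to $V$, there are functions $f:\Omega\to(0,\infty)$, $g:\Omega\to\mathbb R$ and $\beta:\Omega\to\mathbb C$ with
> $$|\beta(p)|^2\le f(p)g(p)\qquad\text{for all }p\in C_1,\tag{3}$$
> and positive multiples $|v\rangle$ of $|0\rangle$ and $|w\rangle$ of $|1\rangle$ with
> $$\langle v|\hat f|v\rangle=\langle w|\hat f|w\rangle=\langle w|\hat\beta|v\rangle=1,\qquad\langle v|\hat g|v\rangle<1.\tag{4}$$

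*Proof.* Consider the convex cone generated by the families $(\xi(\omega)G)_\omega$, where $\xi\in V$ is a behaviour and $G$ is a density matrix. It has a compact base and is therefore closed. It does not contain $M$, because summing (1) over $y$ shows that the normalisation $\sum_\lambda G_\lambda=I$ is automatic.

By separation there are Hermitian $2\times2$ matrices $Q_\omega$ such that $\sum_\omega\operatorname{tr}M_\omega Q_\omega<0$, while $\sum_\omega p(\omega)Q_\omega\succeq0$ for all $p\in C_1$. Set
$$g(\omega)=\langle0|Q_\omega|0\rangle,\qquad f(\omega)=\langle1|Q_\omega|1\rangle,\qquad\beta(\omega)=-\langle0|Q_\omega|1\rangle.$$
Then $f$ and $g$ are nonnegative on $C_1$, inequality (3) holds, and
$$\langle0|\hat g|0\rangle+\langle1|\hat f|1\rangle<2\operatorname{Re}\langle1|\hat\beta|0\rangle.\tag{5}$$

By Farkas' lemma, we can make $f$ pointwise nonnegative by adding an element of $V^\perp$. This changes neither its values on $V$ nor $\hat f$, since $V_M\subseteq V$. Adding a small positive constant then makes $f$ strictly positive and preserves (3) and (5).

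Write $f_j=\langle j|\hat f|j\rangle>0$ and $g_0=\langle0|\hat g|0\rangle\ge0$. By the AM–GM inequality, (5) gives $|\langle1|\hat\beta|0\rangle|^2>g_0f_1$. Multiply $\beta$ by a complex number, and $g$ by its squared modulus, so that $\langle1|\hat\beta|0\rangle=\sqrt{f_0f_1}$. Then $g_0<f_0$, and we take $|v\rangle=|0\rangle/\sqrt{f_0}$ and $|w\rangle=|1\rangle/\sqrt{f_1}$. ∎

### 3.3 Bounding decoders that obey the bias

Inequality (3) extends trivially to product behaviours, but decoders may be arbitrarily correlated. The key observation is that if $\beta$ is given a small weight $\sqrt\epsilon$, these correlations only matter at order $\epsilon^2$ per site. The induction below is in the spirit of Gurvits and Barnum's work on separable balls [15].

Define the $\mathbb C^2$-valued function $h=(f,\sqrt\epsilon\,\beta)$. The vector $h^{\otimes n}(W)\in\mathbb C^N$ has components
$$h_S(W)=\epsilon^{|S|/2}\sum_{\omega_1,\dots,\omega_n}W(\omega_1,\dots,\omega_n)\prod_{i\in S}\beta(\omega_i)\prod_{i\notin S}f(\omega_i).$$
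Norms without a subscript are Euclidean.

> **Lemma 3.3 (Many-site inequality).** Suppose that $f$ is pointwise positive and (3) holds. Let $R=\max_\omega|\beta(\omega)|/f(\omega)$, let $\epsilon>0$ satisfy $\epsilon R^2<1$, and set
> $$\epsilon'=\frac{\epsilon}{1-\epsilon R^2},\qquad L=f+\frac{\epsilon'}2\,g.$$
> Then $\|h^{\otimes n}(W)\|\le L^{\otimes n}(W)$ for all $n$ and all $W\in C_n$. The same holds if $h$ is replaced by its complex conjugate at any of the sites.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Each slice $W(\omega,\cdot)$ lies in $C_{n-1}$. Put
$$H(\omega)=h^{\otimes(n-1)}(W(\omega,\cdot)),\qquad p(\omega)=L^{\otimes(n-1)}(W(\omega,\cdot)).$$
By induction, $\|H(\omega)\|\le p(\omega)$. Since $p$ is a contraction of an element of $V^{\otimes n}$, it lies in $V$, and hence in $C_1$. We must prove
$$\|f(H)\|^2+\epsilon\|\beta(H)\|^2\le L(p)^2.\tag{6}$$
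This suffices because $L(p)\ge0$ by (3).

If $p=0$ there is nothing to prove, so rescale to $f(p)=1$. Write $H(\omega)=p(\omega)U(\omega)$ with $\|U(\omega)\|\le1$, and let $\mathbb E$ denote expectation under the probability distribution $f(\omega)p(\omega)$. Then $f(H)=\mathbb EU$. Define $s\ge0$ by
$$s^2=1-\|\mathbb EU\|^2\ge\mathbb E\|U-\mathbb EU\|^2.$$
We have
$$\beta(H)=\beta(p)\,\mathbb EU+\mathbb E\big[(\beta/f)(U-\mathbb EU)\big],$$
so $\|\beta(H)\|\le|\beta(p)|+Rs$. The left side of (6) is therefore at most
$$1-s^2+\epsilon\big(|\beta(p)|+Rs\big)^2\le1+\epsilon'|\beta(p)|^2,$$
where we have maximised the concave quadratic over $s$. By (3), this is at most $1+\epsilon'g(p)\le L(p)^2$.

Conjugating $\beta$ changes neither (3) nor $R$, so each step works equally well with $\bar h$. ∎

### 3.4 From bounded decoders to memory

We now use a union bound over latent states, as is standard in one-way communication [10].

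> **Lemma 3.4 (Counting decoders).** Consider a model with inputs in $\mathbb X^N$. Let $\mathsf h$ be a linear map from real tables to $\mathbb C^N$ and $\mathsf L$ a real linear functional. Let $B\ge1$ be such that $\sqrt N\|\mathsf h(T)\|$ and $|\mathsf L(T)|$ are at most $B\|T\|_1$ for all $T$. Suppose that
> $$\mathbb E_x\mathsf L(P_x)\le1,\qquad\sigma:=\mathbb E_x\operatorname{Re}\sum_Sx_S\mathsf h_S(P_x)\ge2.$$
> If a surrogate with $c$ bits has error at most $1/(2B)$, and all its decoders satisfy $\|\mathsf h(W)\|\le\mathsf L(W)$, then
> $$c\ln2\ge(\sigma/2-1)^2-\ln B.$$

*Proof.* Call $\operatorname{Re}\sum_Sx_S\mathsf h_S(W)$ the score of $W$. For fixed $W$, Hoeffding's inequality shows that the score exceeds $t\|\mathsf h(W)\|$ with probability at most $e^{-t^2}$ over $x$.

Take $t^2=c\ln2+\ln B$. For each seed, except with probability $1/B$ over $x$, every decoder has score at most $t\,\mathsf L(W)$. Scores never exceed $B$, and $\mathsf L(W)\ge0$. The mean score of the surrogate is thus at most $t\,\mathbb E_x\mathsf L(\widetilde P_x)+1$.

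Passing between $P_x$ and $\widetilde P_x$ changes the mean score and the mean of $\mathsf L$ by at most $2B\delta\le1$ each. Hence $\sigma\le2t+2$. ∎

### 3.5 The quantum model

We can now prove Theorem 3.1(ii). Take the witness of Lemma 3.2. Let $|e_S\rangle$ be the product vector with $|w\rangle$ on $S$ and $|v\rangle$ elsewhere, and set
$$|\psi_x\rangle=|e_\emptyset\rangle+\sum_{S\ne\emptyset}a_Sx_S|e_S\rangle,\qquad a_S=\frac{\epsilon^{|S|/2}}{(1+\epsilon)^{n/2}}.\tag{7}$$
This is a phase model. Its squared norm $Z\le2^{O(n)}$ does not depend on $x$.

The features are independent and symmetric, with $\mathbb Ex_S^2=0$. For $S\neq\emptyset$ it follows that $\mathbb E_x[x_S|\psi_x\rangle\langle\psi_x|]=a_S|e_\emptyset\rangle\langle e_S|$. By (4),
$$Z\,\mathbb E_x[x_Sh_S(P_x)]=\epsilon^{|S|/2}a_S.\tag{8}$$
The term $S=\emptyset$ has mean zero. Summing over $S$ gives
$$Z\,\mathbb E_x\sum_Sx_Sh_S(P_x)=\frac{(1+\epsilon)^n-1}{(1+\epsilon)^{n/2}}\ge(1+\epsilon)^{n/2}-1.\tag{9}$$

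Next we bound $\nu:=Z\,\mathbb E_xL^{\otimes n}(P_x)$. Put $g_v=\langle v|\hat g|v\rangle$ and $L_v=1+\epsilon'g_v/2$, and define $g_w$ and $L_w$ in the same way. Both $g_v$ and $g_w$ are nonnegative. The cross terms vanish on averaging over $x$, so
$$1\le\nu\le L_v^n+\Big(\frac{L_v+\epsilon L_w}{1+\epsilon}\Big)^n\le2q^n,\qquad q:=1+\frac{\epsilon'}2(g_v+\epsilon g_w).$$
We have $q^2=1+\epsilon g_v+O(\epsilon^2)$, and contextuality gave us $g_v<1$. We may therefore fix $\epsilon>0$, independent of $n$, such that $\epsilon R^2<1$ and $q^2<1+\epsilon$.

Apply Lemma 3.4 with $\mathsf h=(Z/\nu)h^{\otimes n}$ and $\mathsf L=(Z/\nu)L^{\otimes n}$. Its condition on decoders holds by Lemma 3.3. We can take $B=2^{O(n)}$, and
$$\sigma\ge\frac{(1+\epsilon)^{n/2}-1}{2q^n}=2^{\Omega(n)}.$$
Hence $c\ge2^{\Omega(n)}$ whenever $\delta\le1/(2B)$. This proves Theorem 3.1. ∎

**Bell nonlocality.** Take $V=V_0$. If every $P_x$ were Bell local, sampling a deterministic local strategy would give an exact surrogate that encodes $V_0$ with $nm\log_2|\mathcal Y|$ bits. So for every incompatible qubit readout and all large $n$, some state of the form (2) is Bell nonlocal under that readout. This recovers the theorem of [11], and addresses the question raised there of which states suffice.

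## 4 Surrogates that do not encode the bias

A classical model could leave the laws to be learned rather than hard-wire them. Its decoders would then be arbitrary, and each label could depend on the whole task vector. We can handle this for *equatorial* readouts, which are the unbiased binary measurements with coplanar Bloch vectors:
$$M_{y|k}=\tfrac12(I+yO_k),\qquad O_k=\mu_k|1\rangle\langle0|+\bar\mu_k|0\rangle\langle1|,\qquad y=\pm1,\quad|\mu_k|\le1.$$

> **Theorem 4.1 (Unrestricted surrogates).** Let $M$ be an equatorial readout. If it is jointly measurable, every $n$-qubit model has an exact surrogate with $O(n)$ bits. Otherwise there are $\gamma,\Gamma>0$ such that, for all large $n$:
>
> (i) for some phase model, every surrogate with error at most $2^{-\Gamma n}$ uses at least $2^{\gamma n}$ bits;
>
> (ii) for some $n$-qubit model, every surrogate with error at most $1/2$ uses at least $n^{1+\gamma}$ bits.

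The upper bound is Theorem 3.1(i) with $V=V_0$. For the rest of this section, $M$ is not jointly measurable.

### 4.1 The exponential bound

Consider the convex hull in $\mathbb C^m$ of the vectors $(d_ku)_k$ with $d\in\{\pm1\}^m$ and $|u|=1$. Every point in it defines a jointly measurable readout: sample $(d,u)$, measure $u|1\rangle\langle0|+\bar u|0\rangle\langle1|$, and multiply the outcome by $d_k$. So $\mu$ lies outside the hull. Separating and rescaling, we obtain $\alpha\in\mathbb C^m$ with
$$\mathbb E_k\alpha_k\mu_k=1,\qquad a:=\max_{d\in[-1,1]^m}|\mathbb E_k\alpha_kd_k|<1.$$
Put $f=1/m$, $\beta(y,k)=y\alpha_k/m$ and $h=(f,\sqrt\epsilon\,\beta)$. The following replacement for Lemma 3.3 is proved in Appendix B.

> **Lemma 4.2 (Arbitrary decoders).** There is a constant $K$ such that, for all small $\epsilon>0$, all $n\ge1/\epsilon$ and every $n$-site behaviour $W$,
> $$\|h^{\otimes n}(W)\|\le q^n,\qquad q^2:=\exp\big[\epsilon(a^2+K\epsilon^{1/4})\big].$$
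> The same holds if $h$ is conjugated at any of the sites.

Fix $\epsilon$ with $q^2<1+\epsilon$, and use the model (7) with $|v\rangle=|0\rangle$ and $|w\rangle=|1\rangle$. The equalities in (4) hold, so (9) holds, and now $Z\le2$. Apply Lemma 3.4 with $\mathsf h=q^{-n}h^{\otimes n}$ and $\mathsf L(T)=\mathbb E_{\mathbf k}\sum_{\mathbf y}T(\mathbf y|\mathbf k)$. Again $\sigma=2^{\Omega(n)}$ and $B=2^{O(n)}$, which proves (i).

### 4.2 Constant error

We use the following consequence of the Hanson–Wright inequality [16]. There is an absolute constant $\kappa>0$ such that, for a vector $x$ with independent uniform entries in $\mathbb X$ and any matrix $A$ of Hilbert–Schmidt norm at most one,
$$\mathbb E\exp\big(\kappa\,|x^\dagger Ax-\operatorname{tr}A|\big)\le2.\tag{10}$$

Divide the qubits into $t=\lfloor n/b\rfloor$ blocks of length $b$, leaving the remainder in $|0\rangle$. Run the model of Section 4.1 on each block, with independent inputs $x^1,\dots,x^t$. For block $j$, define
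$$s_j=m^bq^{-b}\sum_Sx^j_S\,h_S(\mathbf y^j,\mathbf k^j),$$
where $h_S(\mathbf y,\mathbf k)$ is the coefficient of $W(\mathbf y|\mathbf k)$ in $h_S(W)$. Then $|s_j|\le B_0^b$ for a constant $B_0>1$. Choose $b=\Theta(\log n)$ such that $t\ge B_0^{2b}$, and let $s=t^{-1}\sum_js_j$.

Under the quantum model, the $s_j$ are independent with mean $\sigma=2^{\Omega(b)}$, so $s$ has variance at most one. For large $n$, Chebyshev's inequality gives $|s|\ge\sigma/2$ with probability at least $3/4$. A surrogate with error at most $1/2$ must give this event probability at least $1/4$. Under the surrogate we therefore have $\mathbb E|s|^2\ge\sigma^2/16$.

We now bound this moment from above. For $i\ne j$, the expectation of $s_i\bar s_j$ given the input and seed is $\sum_{S,T}x^i_S\,\overline{x^j_T}\,A_{ST}$. Here $A$ is obtained by applying $q^{-2b}h^{\otimes b}\otimes\bar h^{\otimes b}$ to the decoder's marginal on the two blocks, averaged over the other tasks. It depends only on $(\lambda,r)$, and has Hilbert–Schmidt norm at most one by Lemma 4.2.

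The variational formula for relative entropy, combined with (10) for an off-diagonal block matrix, gives
$$\kappa\,|\mathbb Es_i\bar s_j|\le I(x^i,x^j;\lambda\mid r)+\ln2.$$
The inputs are independent, so these informations sum to at most $c\ln2$ over any family of disjoint pairs. Their average over all pairs is thus $O(c/t)$. The diagonal terms contribute at most one to $\mathbb E|s|^2$, so $\mathbb E|s|^2=O(1+c/t)$.

It follows that $c=\Omega(t\sigma^2)$, which is at least $n^{1+\gamma}$ for some $\gamma>0$. This proves Theorem 4.1. ∎

## 5 Learning zero-sum payoffs

### 5.1 The readout

The three-player zero-sum readout of [1], with visibility $\eta\in(0,1]$, has observables
$$O_k=\eta X(\theta_k),\qquad X(\theta)=\cos\theta\,\sigma_x+\sin\theta\,\sigma_y,\qquad\theta_k=2\pi k/3.$$
Its full bias says that the mean payoffs $d_k=p(+1|k)-p(-1|k)$ sum to zero. An $n$-qubit model describes $n$ correlated games, and a task selects one player from each.

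> **Corollary 5.1 (Three regimes).** The number of bits needed for the hardest $n$-qubit model with this readout is as follows.
>
> | Visibility | Surrogates encoding the full bias | Unrestricted surrogates |
> |---|---|---|
> | $\eta\le1/\sqrt3$ | at most $n\log_23$ | at most $n\log_23$ |
> | $1/\sqrt3<\eta\le2/3$ | $2^{\Omega(n)}$ | at most $n\log_26$ |
> | $\eta>2/3$ | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |
>
> The upper bounds hold with zero error and the lower bounds at error $2^{-\Gamma n}$. At error $1/2$, each exponential entry can be replaced by the lower bound $n^{1+\gamma}$. The constants depend on $\eta$.

*Proof.* For $\eta\le1/\sqrt3$, let $\phi_j=\theta_j+\pi/2$ and $G_j=(I+X(\phi_j))/3$. Let $\xi_j$ have mean payoffs $2\eta\cos(\theta_k-\phi_j)$. These lie in $\{0,\pm\sqrt3\eta\}$, sum to zero and satisfy (1).

For $\eta\le2/3$, use the six effects $G_{j,\pm}=(I\pm X(\theta_j))/6$, with mean payoff $\pm3\eta/2$ for $k=j$ and $\mp3\eta/2$ for $k\ne j$. This is the known joint measurement of the trine (see [11]).

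For the lower bounds, take $\alpha_k=e^{-i\theta_k}/\eta$. The maximum of $|\mathbb E_k\alpha_kd_k|$ over the cube is $2/(3\eta)$, so Section 4 applies when $\eta>2/3$.

The zero-sum section of the cube is the hexagon whose vertices are the permutations of $(1,-1,0)$. There the maximum is $a=1/(\sqrt3\eta)$. For $\eta>1/\sqrt3$, conditions (3) and (4) hold with
$$f=1/3,\qquad g=a^2/3,\qquad\beta(y,k)=y\alpha_k/3,\qquad|v\rangle=|0\rangle,\qquad|w\rangle=|1\rangle.$$
Section 3.5 then gives the exponential bound.

Finally, for this witness Lemma 3.3 gives $\|h^{\otimes n}(W)\|\le q^n$ on behaviours that obey the bias, with $q=1+\epsilon'a^2/2$. Marginals of such behaviours also obey the bias. Section 4.2 therefore applies with Lemma 3.3 in place of Lemma 4.2. ∎

The middle regime isolates the cost of the conservation law. The cheap surrogate there has product decoders, so it is already no-signalling, and it satisfies the zero-sum law on average over its latent states. Requiring each latent state to satisfy that law is what makes the memory exponential.

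### 5.2 The learning problem

The separation holds for models that can be trained efficiently. Fix a phase model $P$ constructed in Section 3.5 or 4.1.

> **Problem 5.2 (Learning hidden phases).** Let $\vartheta\in\{\pm1,\pm i\}^N$ be unknown. Each example is a triple $(x,\mathbf k,\mathbf y)$, with $x$ and $\mathbf k$ uniform and $\mathbf y\sim P_{\vartheta x}(\cdot|\mathbf k)$, where $\vartheta x$ is the entrywise product. Construct a model that samples labels for new inputs and tasks.

For $S\neq\emptyset$, equation (8) shows that the statistic $m^nx_Sh_S(\mathbf y,\mathbf k)$ has mean $\bar\vartheta_S\,\epsilon^{|S|/2}a_S/Z$. The statistic is bounded by $N^{O(1)}$, and its mean has modulus at least $N^{-O(1)}$. By Hoeffding's inequality and a union bound, rounding the empirical means recovers all these phases with high probability, using $N^{O(1)}$ examples and classical time. The trained model is then exact, and uses $\log_2N$ qubits and $N^{O(1)}$ gates.

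Since $\vartheta x$ is uniform, our lower bounds hold for every $\vartheta$. By Pinsker's inequality, a surrogate in the relevant class with fewer than $N^\gamma$ bits has excess log-loss at least $2N^{-2\Gamma}$, however it is trained.

## 6 Projective readouts in any dimension

For projective measurements, an exponential bound holds at constant error. The argument adapts the cross-entropy method of Kretschmer et al. [10], using an overlap estimate of the kind found in [17]. The definitions of Section 2 carry over to $\mathbb C^d$ unchanged.

> **Proposition 6.1 (Projective readouts).** Let $M$ be a projective readout on $\mathbb C^d$. If its effects commute, every $n$-site model has an exact surrogate that encodes the full bias with $n\log_2d$ bits. Otherwise there are two tasks $k,k'$ and $n$-site models for which every surrogate with error at most $1/8$, averaged over tasks in $\{k,k'\}^n$, uses $2^{\Omega(n)}$ bits.

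*Proof.* In the commuting case, store the outcome of a measurement in a joint eigenbasis.

Otherwise, choose two noncommuting effects. By Jordan's lemma they have a common invariant two-dimensional subspace on which they are noncommuting projectors of rank one. Restrict to this subspace and coarse-grain each of the two tasks to a binary label, which cannot increase the error. Choose a basis in which both measurements are equatorial. Let $\chi<1$ be the largest squared overlap between eigenvectors of the two measurements, and let $|\mathbf y,\mathbf k\rangle$ denote the product eigenvectors.

Encode $x\in\mathbb X^N$ as $N^{-1/2}|x\rangle$, where $|x\rangle=\sum_Sx_S|S\rangle$. Put $s=|\langle\mathbf y,\mathbf k|x\rangle|^2$, so that $P_x(\mathbf y|\mathbf k)=s/N$. All entries of $|\mathbf y,\mathbf k\rangle$ have modulus $N^{-1/2}$, and counting pairings of indices gives $\mathbb E_xs^2=2-1/N$ and $\mathbb E_xs^3\le6$.

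Since $\min(s,3)\ge s-s^2/12$, the mean of $\min(s,3)$ under the quantum model is at least $3/2-1/N$. The mean of $s$ under the surrogate is therefore at least $9/8-1/N$.

For a fixed decoder $W$, the mean of $s$ is $\langle x|A|x\rangle$, where
$$A=\mathbb E_{\mathbf k}\sum_{\mathbf y}W(\mathbf y|\mathbf k)\,|\mathbf y,\mathbf k\rangle\langle\mathbf y,\mathbf k|,\qquad\operatorname{tr}A=1,\qquad\operatorname{tr}A^2\le\Big(\frac{1+\chi}2\Big)^n.$$
The last bound holds because each site at which two task vectors differ contributes a squared overlap of at most $\chi$. By (10), the expected maximum of $\langle x|A|x\rangle$ over $2^c$ decoders is at most $1+O\big((c+1)((1+\chi)/2)^{n/2}\big)$. Hence $c\ge2^{\Omega(n)}$. ∎

Three numbers in $\{\pm1\}$ cannot sum to zero. So the lower bound applies to every projective $\pm1$-valued solution of $O_1+O_2+O_3=0$, including the even-dimensional family constructed in [1].

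## 7 Outlook

For qubit readouts, the notion of contextuality in [1] has an exact meaning in terms of resources. It is the condition under which hard-wiring the readout's laws can force a classical model to use exponential memory. The condition is checked on a single qubit, and an arbitrarily small violation suffices.

These results concern the memory between input and task, for the hardest models with a given readout. They do not give a speed-up in running time, and the exponents become small near the thresholds. Three questions remain.

1. Does Theorem 4.1 extend to all qubit readouts? Our argument for unrestricted decoders needs a witness with constant $f$, which Lemma 3.2 does not guarantee.
2. What is the optimal trade-off between memory and error for a noisy readout? We have proved exponential bounds for these readouts only at error $N^{-O(1)}$.
3. What replaces Theorem 3.1 in higher dimension? Its lower bound applies whenever some two-dimensional compression is contextual relative to $V$. The operational definition of [1] cannot be the general criterion: the readout $\{\sigma_z\otimes I,\,I\otimes\sigma_z\}$ has a square of behaviours and is contextual in that sense, yet needs only two bits per site. An extension based on (1) would settle the qudit question posed in [11].

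## A Agreement with operational noncontextuality

In [1], a multi-task model is noncontextual if it has an ontological model in which indistinguishable mixtures of preparations have equal ontic distributions, and indistinguishable mixtures of effects have equal response functions. The effects include the trivial and null effects, with responses $1$ and $0$. We show that for the model $\rho\mapsto(\operatorname{tr}\rho M_\omega)_\omega$ on all qubit states, this is equivalent to (1) with $V=V_M$.

Suppose that such an ontological model exists. Any linear identity among the $M_\omega$ and $I$ becomes an operational equivalence once we separate its positive and negative coefficients, rescale, and pad both sides with the null effect. The response table of each ontic state $\lambda$ is therefore a behaviour in $V_M$. Decompose it, using a fixed triangulation, as $\sum_j\pi_j(\lambda)\xi_j$ over the vertices $\xi_j$ of the polytope of such behaviours.

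The ontic distribution depends affinely on $\rho$. The mean of $\pi_j$ is thus a nonnegative affine function of $\rho$, and so equals $\operatorname{tr}\rho G_j$ for some $G_j\succeq0$. These operators form a POVM and satisfy (1).

Conversely, suppose that (1) holds. Let $\Pi$ be the Hilbert–Schmidt projection onto the real span of the $M_\omega$. It fixes $I$ and does not lengthen Bloch vectors, so it preserves positivity. Hence $\{\Pi G_\lambda\}$ is again a POVM satisfying (1).

The ontic distribution $\operatorname{tr}(\rho\,\Pi G_\lambda)$ is a linear function of the behaviour of $\rho$, so it respects all preparation equivalences. The responses $\xi_\lambda$ are behaviours in $V_M$, so they respect all effect equivalences. ∎

## B Proof of Lemma 4.2

We use the conditioning technique of parallel repetition and correlation rounding [18, 19]. Entropies are in nats, and implied constants depend only on $m$ and $R=\max_k|\alpha_k|$.

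By convexity, we may assume that $W$ is deterministic, so that $\mathbf y=\mathbf y(\mathbf k)$. Let $\mathbf k,\mathbf k'$ be independent uniform tasks. Put $\omega_i=(y_i(\mathbf k),k_i)$ and $z_i=y_i(\mathbf k)\alpha_{k_i}$, and define $\omega_i'$ and $z_i'$ from $\mathbf k'$ in the same way. With $F=\sum_i\operatorname{Re}z_i\bar z_i'$, the inequality $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$ gives
$$\|h^{\otimes n}(W)\|^2=\mathbb E\prod_i(1+\epsilon z_i\bar z_i')\le e^{n\epsilon^2R^4/2}\,\mathbb Ee^{\epsilon F}.\tag{11}$$
Conjugating $h$ at some sites leaves this upper bound unchanged.

Let $\mathbb Q$ be the distribution of $(\mathbf k,\mathbf k')$ with density proportional to $e^{\epsilon F}$, and let $D$ be its relative entropy from the uniform distribution. Since $|F|\le R^2n$,
$$D\le2\epsilon R^2n,\qquad\ln\mathbb Ee^{\epsilon F}=\epsilon\,\mathbb E_{\mathbb Q}F-D\le\epsilon\,\mathbb E_{\mathbb Q}F.\tag{12}$$

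From now on we work under $\mathbb Q$. Let $t=\lceil\sqrt\epsilon\,n\rceil$, so that $t\le2\sqrt\epsilon\,n\le n/2$. Choose a random ordering of the sites and a uniform $j\in[t]$. Let $T$ consist of the first $j-1$ sites, and let $i$ be the $j$th. Then $i$ is uniform on $[n]$, and given $T$ it is uniform outside $T$.

*The two copies are nearly independent at site $i$.* By data processing and the chain rule,
$$\mathbb E_{T,i}\,I(\omega_i;\omega_i'\mid\omega_T)\le\mathbb E_{T,i}\,I(\omega_i;\mathbf k'\mid\omega_T)\le\frac{I(\mathbf k;\mathbf k')}t\le\frac Dt=O(\sqrt\epsilon).$$

*The tasks at site $i$ are nearly uniform.* For each $T$, subadditivity of entropy gives
$$\sum_{l=1}^n\big(\ln m-H(k_l\mid\omega_T)\big)\le n\ln m-H(\mathbf k\mid\omega_T)\le D+t\ln(2m).$$
All terms on the left are nonnegative, and at least $n/2$ sites lie outside $T$. Hence $\mathbb E_{T,i}[\ln m-H(k_i\mid\omega_T)]=O(\sqrt\epsilon)$. The same argument applies to $k_i'$.

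By Pinsker's and Jensen's inequalities, the conditional law of $(\omega_i,\omega_i')$ given $\omega_T$ is, on average, within total variation distance $O(\epsilon^{1/4})$ of the product of its marginals. Likewise, the conditional laws of $k_i$ and $k_i'$ are on average within $O(\epsilon^{1/4})$ of uniform.

If $k_i$ is exactly uniform, the mean of $z_i$ has modulus at most $a$, whatever the conditional law of $y_i$. The same is true of $z_i'$. It follows that
$$\tfrac1n\,\mathbb E_{\mathbb Q}F\le a^2+O(\epsilon^{1/4}).$$
Substituting this into (12) and then (11) proves the lemma. ∎
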